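\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\dV}{\Delta_V}
\newcommand{\dC}{\Delta_C}
\newcommand{\eps}{\epsilon}
\newcommand{\env}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\corr}{\widehat{\mathcal{E}}}
\newcommand{\stab}{\mathcal{C}_Z^{\perp}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\len}[1]{\lVert #1\rVert}
\newcommand{\peel}{\mathtt{LightPeel}}
\newcommand{\decode}{\mathtt{Decode}}

\title{A short proof of linear-time erasure recovery\\ for quantum expander codes}
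\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erasure recovery is the task of undoing faults whose locations are known.
Krishna and Pattison (2026) proved that a bounded-degree quantum expander code with expansion parameter $\eps<1/4$ can be decoded from any erasure $\env$ smaller than its design distance in $O(|\env|)$ time.
We give a short proof of this theorem using a different decoder.
As in an algorithm of Ostrev (2026), classical peeling is run twice, first on whole columns of the syndrome and then on whole rows.
We add one rule: Peel a vertex most of whose neighbors are unique, and use the unique neighbor whose syndrome list is shortest.
Correctness then follows from one invariant, and the running time from one potential function.
A separate appendix extends the theorem to every fixed $\eps<1/2$.
\end{abstract}

\section{Introduction}

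When some bits of a codeword are \emph{erased}, the receiver learns their positions but loses their values.
For classical expander codes, a small erasure can be repaired by \emph{peeling}: Find a parity check that involves only one unknown bit, solve for that bit, and repeat~\cite{SS96,LMSS01}.
The work is proportional to the number of erased bits.

Quantum expander codes~\cite{TZ14,LTZ15} are built from the product of an expander graph with itself.
Peeling them one qubit at a time can fail even on erasures of constant size, because no check meets the support of a stabilizer generator exactly once.
Krishna and Pattison~\cite{KP26} nevertheless matched the classical guarantee when the expansion parameter is below $1/4$.
Their decoder, Small-Set-Peeling, escapes a stall by locating a suitable generator and trading one part of its support for another.

\textbf{We prove their theorem using only classical peeling and a greedy choice of check.}
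Three features of the argument are worth noting.
\begin{enumerate}
\item \textbf{No combinatorics in the product graph.}
Expansion enters only through the standard count of unique neighbors in the classical graph.
We never search for a generator or follow an evolving set of erased qubits.
\item \textbf{One subroutine.}
The decoder calls the same loop twice, and the same analysis covers both calls.
Degeneracy is handled by reading the classical invariant of peeling modulo a subspace.
\item \textbf{Polynomial dependence on the degrees.}
The constant in our main running-time bound is polynomial in the degrees $\dV,\dC$.
The implementation in~\cite{KP26} enumerates up to $2^{\dV+\dC}$ subsets per generator.
\end{enumerate}

\subsection{Our Result}

An erasure is a set $\env$ of qubits.
The decoder receives $\env$ and the syndrome of an unknown error $\err\subseteq\env$, and it must find $\err$ up to a sum of stabilizer generators.
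We treat $Z$-type errors; the $X$-type case is symmetric.
Definitions and the model of computation are in Section~\ref{sec:background}.

\begin{theorem}[Krishna and Pattison~\cite{KP26}]
\label{thm:informal}
Consider the quantum expander code of a $(\dV,\dC)$-biregular bidirectional expander with expansion parameters $\eps_V,\eps_C<1/4$, and let $D$ be its design distance.
Every error supported on a known erasure $\env$ with $|\env|<D$ can be corrected from its syndrome in $O_{\dV,\dC}(|\env|)$ time.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}, and its proof relies on no outside result.
Our decoder differs from Small-Set-Peeling.
In particular, one of its steps can touch many qubits, so it lacks the graph-locality of that algorithm, a property which is not part of the theorem.

Appendix~\ref{app:half} shows that a more careful choice of checks gives the same conclusion for $\eps_V,\eps_C<1/2$, with a constant that also depends on these parameters.
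This is the whole range in which~\cite{KP26} establishes the design distance.
The proof of Theorem~\ref{thm:informal} does not use the appendix.

\subsection{Related work}

\paragraph{Erasure recovery.}
Delfosse and Z\'emor~\cite{DZ20} decode erasures on surface codes in linear time.
For hypergraph products, Connolly, Londe, Leverrier and Delfosse~\cite{CLLD24} combine peeling with Gaussian elimination on horizontal and vertical clusters.
The proof in~\cite{KP26} is the only earlier proof of Theorem~\ref{thm:informal} that we know.

\paragraph{Decoders for Pauli errors.}
The work closest to ours is Ostrev's Find Rows and Columns and Decode algorithm~\cite{Ost26}.
It locates suspicious columns and rows, then solves for the columns by peeling, and finally solves for the rows by peeling the residual syndrome; see Eqs.~(28)--(29) there.
The two-pass structure of our decoder is his.
His peeling depends only on the set being peeled, and his running-time bound for bounded degrees is $O(N)$, where $N$ is the block length.
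That does not give Theorem~\ref{thm:informal}, in which $|\env|=O(\sqrt N)$.
What we add is the syndrome-dependent choice of check and the resulting $O(|\env|)$ bound.

Reducing rows and columns modulo the image of a classical parity-check matrix is also an existing idea; it underlies the ReShape decoder of Quintavalle and Campbell~\cite{QC21}.
The problem of linear-time erasure decoding for these codes was raised by Krishna, Livni Navon and Wootters~\cite{KLW24}, who reduce error correction to it when $\eps_V,\eps_C<1/10$.

\section{Technical Overview}

\subsection{Expander codes \& Peeling}

Let $H$ be the parity-check matrix of a bipartite graph on $V\sqcup C$.
Peeling solves the equations $s_\zeta=\sum_{v\in\Gamma(\zeta)}a_v$, one for each check $\zeta\in C$, for unknowns $a_v$ that vanish outside a small known set $P$.
It only copies and adds.
It therefore works when the $a_v$ are vectors.
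Moreover, if the equations hold only modulo a subspace $W$, then it returns the unknowns modulo $W$, without being told what $W$ is.

\subsection{Quantum expander codes \& Peeling whole columns}

An error on the quantum code is a pair of matrices $(A,B)$ with syndrome $S=AH^\top+H^\top B$.
A small erasure confines $A$ to a few columns $P$, and $B$ to a few rows $R$.

\paragraph{Why are two passes enough?}
The columns of $H^\top B$ lie in the span $W$ of the columns of $H^\top$ indexed by $R$.
Modulo $W$, we thus face a classical erasure problem whose unknowns are the columns of $A$.
Peeling finds them modulo $W$.
The mistake it makes can be moved into $B$ by adding stabilizer generators, and $B$ then still lives on the rows $R$.
What is left is a classical erasure problem for the rows of $B$.

\paragraph{Why is this fast?}
The danger is that columns grow as they are added to one another.
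Expansion provides a vertex $v$ for which more than half of the neighboring checks are usable.
We use the one whose column is shortest, of length $w$ say.
Peeling $v$ retires all of its usable columns, each of length at least $w$, and adds $w$ entries to each of a smaller number of columns.
The retired entries pay for the step.

\subsection{Comparison with Small-Set-Peeling}

Both proofs need $\eps<1/4$ so that a majority can pay for a minority, as in the bit-flip decoder of Sipser and Spielman~\cite{SS96}.
In~\cite{KP26} the majority is taken inside the support of a generator.
Producing that generator is the main technical lemma there, and takes two nested applications of expansion and an analysis of the checks that see two erased qubits.
A local solver and a proof that the modified erasure contains an equivalent error are then required.
Here the majority is taken among the neighbors of one vertex of the classical graph, and it exists by averaging.

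\section{Background \& Definitions}
\label{sec:background}

\subsection{Expander graphs}

Let $G$ be a bipartite graph on $V\sqcup C$ with $|V|=n$ and $|C|=m$, in which the vertices of $V$ have degree $\dV$ and those of $C$ have degree $\dC$.
We write $\Gamma$ for neighborhoods in $G$, and $H\in\F^{C\times V}$ for its biadjacency matrix.

\begin{definition}
$G$ is an $(\alpha_V,\eps_V,\alpha_C,\eps_C)$ bidirectional expander if $|\Gamma(J)|\ge(1-\eps_V)\dV|J|$ for all $J\subseteq V$ with $|J|\le\alpha_Vn$, and $|\Gamma(J)|\ge(1-\eps_C)\dC|J|$ for all $J\subseteq C$ with $|J|\le\alpha_Cm$.
\end{definition}

For $v\in J\subseteq V$, the \emph{unique neighbors} of $v$ form the set
\[
U_J(v):=\{\zeta\in C:\Gamma(\zeta)\cap J=\{v\}\}.
\]
The following count is standard~\cite{SS96}.

\begin{fact}
\label{fact:unique}
If $\eps_V<1/4$ and $J\subseteq V$ satisfies $0<|J|\le\alpha_Vn$, then $|U_J(v)|>\dV/2$ for some $v\in J$.
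\end{fact}
\begin{proof}
Let $u=\sum_{v\in J}|U_J(v)|$.
Counting the edges that leave $J$ gives $\dV|J|\ge u+2(|\Gamma(J)|-u)$.
Hence $u\ge(1-2\eps_V)\dV|J|>\dV|J|/2$.
\end{proof}

\subsection{Quantum expander codes}

The quantum expander code of $G$ has qubits $(V\times V)\sqcup(C\times C)$.
The parity check $(\nu,\zeta)\in V\times C$ acts on $(\{\nu\}\times\Gamma(\zeta))\sqcup(\Gamma(\nu)\times\{\zeta\})$.
The generator $(c,v)\in C\times V$ acts on $(\Gamma(c)\times\{v\})\sqcup(\{c\}\times\Gamma(v))$.
The \emph{design distance} is $D=\lfloor\min(\alpha_Vn,\alpha_Cm)\rfloor+1$.

We identify an error $\err$ with its pair of indicator matrices $(A,B)\in\F^{V\times V}\times\F^{C\times C}$.
In this notation, the syndrome of $\err$ and the span of the generators are
\begin{equation}
\label{eq:code}
S=AH^\top+H^\top B\in\F^{V\times C},
\qquad
\stab=\{(H^\top X,\,XH^\top):X\in\F^{C\times V}\}.
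\end{equation}
A single subscript on a matrix selects a column, so that $(AH^\top)_\zeta=\sum_{v\in\Gamma(\zeta)}A_v$.

\subsection{Model of computation}

We use a unit-cost random-access machine with access to the adjacency lists of $G$.
As in~\cite{KP26}, the erasure and the unsatisfied checks are given as lists.
Work arrays are indexed by vertices of $G$ and start at zero; lazy initialization~\cite[Exercise~2.12]{AHU74} provides this at constant cost per access.

A vector or matrix $M$ is stored as a list of positions \emph{in which repetitions are allowed}.
An entry of $M$ is $1$ when its position is listed an odd number of times.
We write $\len{M}$ for the length of the list, and we add by concatenating lists.
Transposing, multiplying by $H^\top$, and splitting into columns each take $O_{\dV,\dC}(\len M)$ time.
So does canceling repetitions, which is done one column at a time with a reusable array of parity bits.

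\section{The decoder \& its analysis}
\label{sec:decoder}

We now state Theorem~\ref{thm:informal} formally.
Section~\ref{subsec:decoder} gives the decoder, Section~\ref{subsec:pass} analyzes its subroutine, and Section~\ref{subsec:proof} completes the proof.

\begin{theorem}
\label{thm:main}
Let $G$ be a $(\dV,\dC)$-biregular $(\alpha_V,\eps_V,\alpha_C,\eps_C)$ bidirectional expander with $\eps_V,\eps_C<1/4$.
Let $\env$ be a set of at most $\min(\alpha_Vn,\alpha_Cm)$ qubits of its quantum expander code, and let $\err\subseteq\env$ be a $Z$-type error.
Given $\env$ and the syndrome of $\err$, the algorithm $\decode$ runs in $O_{\dV,\dC}(|\env|)$ time and outputs $\corr$ with $\err\oplus\corr\in\stab$.
\end{theorem}

\subsection{Decoder}
\label{subsec:decoder}

The decoder is Algorithm~\ref{alg:decode}, and its subroutine is Algorithm~\ref{alg:peel}.
Calling the subroutine with $H^\top$ in place of $H$ means exchanging the roles of $V$ and $C$.

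\begin{algorithm}[ht]
\caption{$\decode(\env,S)$}
\label{alg:decode}
\begin{algorithmic}[1]
\State $P\gets$ the columns occupied by $\env\cap(V\times V)$; \ $R\gets$ the rows occupied by $\env\cap(C\times C)$.
\State $\hA\gets\peel(H,P,S)$.
\State $\hB^\top\gets\peel\bigl(H^\top,R,(S+\hA H^\top)^\top\bigr)$.
\State \Return $\corr=(\hA,\hB)$, with repetitions canceled.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\peel(H,P,S)$}
\label{alg:peel}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A set $P\subseteq V$ and a matrix $S$ with columns indexed by $C$.
\State $J\gets P$, \ $T\gets S$, \ $\hA\gets0$.
\While{$J\ne\emptyset$}
\State Choose $v\in J$ with $|U_J(v)|>\dV/2$. \label{line:vertex}
\State Choose $\zeta\in U_J(v)$ with $\len{T_\zeta}$ smallest. \label{line:check}
\State $\hA_v\gets$ a copy of $T_\zeta$. \label{line:copy}
\State Append a copy of $\hA_v$ to $T_{\zeta'}$ for every $\zeta'\in\Gamma(v)$, and remove $v$ from $J$. \label{line:update}
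\EndWhile
\State \Return $\hA$.
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing a single pass}
\label{subsec:pass}

In this subsection, assume $\eps_V<1/4$ and $|P|\le\alpha_Vn$.
By Fact~\ref{fact:unique}, line~\ref{line:vertex} always succeeds, so $\peel(H,P,S)$ returns a matrix $\hA$ after $|P|$ iterations.

\begin{lemma}[Peeling modulo a subspace]
\label{lem:correct}
Let $A$ vanish outside the columns $P$, and let $W$ be a subspace containing every column of $S+AH^\top$.
Then $W$ contains every column of $A+\hA$.
\end{lemma}
\begin{proof}
The loop maintains the invariant
\[
T_\zeta\equiv\sum_{v\in\Gamma(\zeta)\cap J}A_v\pmod W\qquad\text{for all }\zeta\in C.
\]
It holds initially by hypothesis.
At the chosen check $\zeta\in U_J(v)$ the sum has one term, so $\hA_v\equiv A_v$.
Line~\ref{line:update} therefore preserves the invariant.
This shows $\hA_v\equiv A_v$ for all $v\in P$, and the other columns of both matrices are zero.
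\end{proof}

\begin{lemma}[The output is no longer than the input]
\label{lem:cost}
We have $\len{\hA}\le\len S$, and the pass takes $O_{\dV,\dC}(|P|+\len S)$ time.
\end{lemma}
\begin{proof}
Consider the non-negative potential
\[
\Phi:=\sum_{\zeta\in\Gamma(J)}\len{T_\zeta},
\]
which starts at no more than $\len S$.
In an iteration, let $w=\len{\hA_v}$ and $t=|U_J(v)|>\dV/2$.
The $t$ checks of $U_J(v)$ leave $\Gamma(J)$, and by line~\ref{line:check} each of them contributed at least $w$ to $\Phi$.
The terms of the other $\dV-t$ neighbors of $v$ each grow by $w$, and no further term changes.
Thus $\Phi$ drops by at least $(2t-\dV)w\ge w$.
Summing over the iterations gives $\len{\hA}\le\len S$.

Storing each list with its length, lines~\ref{line:check}--\ref{line:update} cost $O_{\dV,\dC}(1+w)$, which sums to the stated bound.
For line~\ref{line:vertex}, keep a queue of the vertices of $J$ that satisfy its condition.
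With a membership array for $J$, testing a vertex takes $O(\dV\dC)$ time.
A queued vertex stays eligible, since its set of unique neighbors only grows as $J$ shrinks.
It suffices to test all of $P$ at the start and, after removing $v$, to retest the at most $\dV\dC$ unqueued vertices of $J$ that share a neighbor with $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

We have $|P|,|R|\le|\env|\le\min(\alpha_Vn,\alpha_Cm)$.
Hence Section~\ref{subsec:pass} applies to both calls, the second with $V$ and $C$ exchanged.

\subsubsection{Correctness}

Write $\err=(A,B)$.
Then $A$ vanishes outside the columns $P$, and $B$ vanishes outside the rows $R$.
Let
\[
W:=\{H^\top x: x\in\F^C\text{ vanishes outside }R\}.
\]
This subspace contains every column of $S+AH^\top=H^\top B$.
By Lemma~\ref{lem:correct}, $A+\hA=H^\top X$ for some $X\in\F^{C\times V}$ that vanishes outside the rows $R$.
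The matrix $B':=B+XH^\top$ also vanishes outside these rows, and
\[
S+\hA H^\top=(A+\hA)H^\top+H^\top B=H^\top B'.
\]
So the second call receives $(B')^\top H$, where $(B')^\top$ vanishes outside the columns $R$.
Lemma~\ref{lem:correct}, now with the zero subspace, gives $\hB=B'$.
By Eq.~\eqref{eq:code},
\[
\err\oplus\corr=(A+\hA,\,B+\hB)=(H^\top X,\,XH^\top)\in\stab.
\]

\subsubsection{Time complexity}

Each qubit lies in at most $\max(\dV,\dC)$ checks, so $\len S\le\max(\dV,\dC)|\env|$.
By Lemma~\ref{lem:cost}, the input to the second call has length $\len S+\dV\len{\hA}\le(1+\dV)\len S$.
The same lemma then bounds the time and the output length of both calls by $O_{\dV,\dC}(|\env|)$.
All other steps are linear-time operations on these lists and on $\env$.
\qed

\appendix

\section{Weaker expansion}
\label{app:half}

This appendix goes beyond the theorem of~\cite{KP26}; nothing above depends on it.

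\begin{theorem}
\label{thm:half}
With a different rule in lines~\ref{line:vertex}--\ref{line:check} of Algorithm~\ref{alg:peel}, Theorem~\ref{thm:main} holds for all $\eps_V,\eps_C<1/2$, with running time $O_{\dV,\dC,\eps_V,\eps_C}(|\env|)$.
\end{theorem}

A vertex with a majority of unique neighbors need no longer exist, but we can create one by ignoring some checks.
The tools are borrowed.
Assigning private checks to vertices~\cite{FMSSW07} and canceling cycles~\cite{BGU13} come from the analysis of linear-programming decoding.
We compute the assignment by Khosla's local search allocation; see~\cite{KA16}.

\begin{proof}
Here implied constants may depend on the degrees and on $\eps_V,\eps_C$.
The proof of Lemma~\ref{lem:correct} applies to any rule that empties $J$ and always picks $\zeta\in U_J(v)$.
By the argument of Section~\ref{subsec:proof}, it is enough to give such a rule, for $|P|\le\alpha_Vn$, that makes all its choices in $O(|P|)$ time and ensures $\len{\hA}=O(\len S)$.

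Fix an even integer $q$ with $(1/2-\eps_V)q\dV\ge2$, and let $k=q\dV/2+1$.
Give each check $q$ \emph{slots}, each adjacent to all neighbors of that check.
A vertex of $V$ is then adjacent to $2k-2$ slots, and a set $Y\subseteq P$ to at least $(1-\eps_V)q\dV|Y|\ge(k+1)|Y|$ slots.

\emph{Assigning slots.}
Give every vertex of $P$ a supply of $k$ tokens, and every slot the label $0$.
While some token is unplaced, put it in a slot of least label adjacent to its vertex, evict any previous occupant, and increase that label by one.
Slots with positive labels are always occupied.
If a token sits in a slot with label $j$, then all slots adjacent to its vertex have label at least $j-1$.

At any moment, let $z_j$ be the number of slots with label at least $j$, so $z_1\le k|P|$.
For $j\ge2$, the tokens in these slots belong to at least $z_j/k$ vertices, whence $z_{j-1}\ge(k+1)z_j/k$.
The number of placements so far is therefore $\sum_{j\ge1}z_j\le k(k+1)|P|$.
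So the process stops in $O(|P|)$ time, and each vertex of $P$ then \emph{owns} the $k$ slots that hold its tokens.

\emph{Peeling.}
Declare the owned slots \emph{live}.
We maintain the following invariant, which holds at the start: Every live slot has its owner in $J$, and every $v\in J$ owns more than half of the live slots adjacent to it.
In particular, $v$ owns at least one.
Draw an arc $v\to u$ for each live slot that is owned by $v$ and adjacent to $u\in J\setminus\{v\}$.
While $J\neq\emptyset$, one of two moves is available.
\begin{enumerate}
\item If there is a simple directed cycle, kill the slots that define its arcs.
Each vertex on the cycle loses exactly one slot of its own and at least one adjacent slot owned by another vertex.
\item If $v$ has no outgoing arc, then the checks of the live slots it owns all lie in $U_J(v)$.
Among them choose $\zeta$ with $\len{T_\zeta}$ smallest, execute lines~\ref{line:copy}--\ref{line:update}, and kill the slots owned by $v$.
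\end{enumerate}
In both moves, all other vertices lose only slots that they do not own, so the invariant persists.

Redefine $\Phi$ as the sum, over the live slots, of $\len{T_\zeta}$ for the slot's check $\zeta$.
Initially $\Phi\le q\len S$, and move~1 does not increase it.
In move~2, suppose $v$ owns $t$ live slots and $w=\len{\hA_v}$.
Then $t$ terms of size at least $w$ disappear, and at most $t-1$ others grow by $w$.
Hence $\Phi$ drops by at least $w$, and $\len{\hA}\le q\len S$.

\emph{Finding the moves.}
Keep a simple directed path on a stack, restarting from any vertex of $J$ when the stack is empty.
If the last vertex has no outgoing arc, apply move~2 and pop it.
Otherwise follow one of its arcs.
Push the head of the arc if it is off the path; if it is on the path, apply move~1 to the resulting cycle and pop the vertices of that cycle.
What remains on the stack is still a directed path, since only popped vertices have lost their own slots or left $J$.
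Every pop kills a slot, so there are $O(k|P|)$ pushes and pops, each taking constant time to find.
\end{proof}

\end{document}
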